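# The Least Width of ReLU Neural Networks for Super-approximation of Korobov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how narrow a ReLU network of depth $L$ can be and still approximate Korobov functions of order $m$ in $d$ variables at the super-approximation rate $L^{-2(m-1)}$ in the $W^1_p$ norm. Up to logarithmic factors, width $d+2$ suffices for all $d\ge2$ and $1\le p<\infty$, and width $d+1$ suffices when $d\ge2\lfloor p\rfloor+4$. At width $d$, a fixed $C^\infty$ function has error at least $cL^{-4/d}$. In high dimension the least width is therefore exactly $d+1$, and removing one neuron per layer brings back the curse of dimensionality.

## 1. Introduction

Deep ReLU neural networks (DNNs) of fixed width can approximate smooth functions at twice the order suggested by their number of parameters. This *super-approximation* rests on the bit extraction technique of [2] and was developed in [23, 16, 17, 20]. For Korobov functions the order does not depend on the dimension. Following Yang and Lu [18], Li and Zhang [13] obtained, up to logarithms, the bounds $(WL)^{-2m}$ in $L_p$ and $(WL)^{-2(m-1)}$ in $W^1_p$ for width $W$ and depth $L$. Yang and Fan [21] have since sharpened the $L_p$ bound and extended it to mixed Besov spaces, for sufficiently large $W$ and $L$.

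The $W^1_p$ construction in [13] has width greater than $(4d)^d$. Running its sub-networks one after another trades much of this width for depth, but one must still hold the input, a partial sum and a workspace. We study how far the width can be reduced.

Much is known about density. Width $d+1$ is necessary and sufficient in the uniform norm [9], width $d\ge2$ suffices in $L_p$ on a cube [12], and [11] treats the $W^1_\infty$ norm. As for rates, Liu and Chen [15] reach the optimal order for continuous functions with width $d+1$ in $L_p$ and $d+O(1)$ in the uniform norm. Hernandez and Zuazua [10] obtain rates with explicit weights at width $d+1$ in $L_p$ and in negative norms. The least width for super-approximation in $L_p$ is posed as a problem in [20]. The constructions in [15, 10] round the input to a grid, which frees neurons but destroys the gradient. We know of no super-approximation result in $W^1_p$ at such widths.

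### 1.1. Main Results

Let $\Omega=[0,1]^d$ and $\sigma(u)=\max(u,0)$. We write $\mathcal{NN}(W,L)$ for the scalar ReLU DNNs with $L$ hidden layers of at most $W$ neurons, arbitrary real weights and no skip connections.

**Definition 1.1 (Korobov space).** Let $1\le p<\infty$ and let $m\ge2$ be an integer. The space $X^m_p(\Omega)$ consists of the functions that vanish on $\partial\Omega$ and have finite norm $\|f\|_{m,p}:=\max_{|\alpha|_\infty\le m}\|D^\alpha f\|_{L_p(\Omega)}$. We set
$$E(W,L):=\sup_{f\in X^m_p,\ \|f\|_{m,p}\le1}\ \inf_{\phi\in\mathcal{NN}(W,L)}\|f-\phi\|_{W^1_p(\Omega)}.$$

We use the full norm because, for $m\ge3$, the highest mixed derivative vanishes on $\prod_jx_j(1-x_j)$.

**Theorem 1.1.** *For $d\ge2$, $m\ge2$, $1\le p<\infty$ and $L\ge1$,*
$$E(d+2,L)\le C_{m,p,d}\,L^{-2(m-1)}(\log 2L)^{2(m-1)}.$$

**Sketch of proof**: One neuron in each layer is nonlinear, and the other $d+1$ hold the input and a partial sum. An occupied neuron can serve as workspace if we first shrink its content and afterwards undo the computation. This evaluates functions of at most $d-1$ variables. We write the sparse grid approximant as a short sum of superpositions of such functions.

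At width $d+1$ there is no room even for the partial sum.

**Theorem 1.2.** *For $m\ge2$, $1\le p<\infty$, $d\ge2\lfloor p\rfloor+4$ and $L\ge1$,*
$$E(d+1,L)\le C_{m,p,d}\,L^{-2(m-1)}(\log 2L)^{6(m-1)}.$$

**Sketch of proof**: Let $k=\lfloor p\rfloor+1$. We move each point slightly, almost along a level set of $f$, until at least $k$ of its last $2k-1$ coordinates lie on a fine grid. This fails only near a set of codimension $k>p$, whose contribution to the $W^1_p$ error is negligible. We then add a tiny multiple of $f$ to all $2k-1$ coordinates. The median of their offsets from the grid recovers $f$.

**Theorem 1.3.** *For $d\ge2$ there are $f\in C_c^\infty((0,1)^d)$ and $c>0$ such that*
$$\|f-\phi\|_{W^1_1(\Omega)}\ge cL^{-4/d}\qquad\text{for all }L\ge1\text{ and }\phi\in\mathcal{NN}(d,L).$$

**Sketch of proof**: The network divides the cube into at most $dL+1$ convex sets, and on each it is constant in some direction. We construct a cubic for which no directional derivative is small on a convex set of large volume.

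A standard VC-dimension argument, recalled in Remark 5.1, gives $E(W,L)\ge c_WL^{-2(m-1)}$ for every fixed $W$. Hence the two upper bounds are optimal up to logarithms, and we obtain the following.

**Corollary 1.1.** *Let $W^*$ be the least $W$ such that $E(W,L)=L^{-2(m-1)+o(1)}$ as $L\to\infty$. If $d\ge2\lfloor p\rfloor+4$, then $W^*=d+1$. For all other $d\ge3$, we have $W^*\in\{d+1,d+2\}$.*

For the energy norm, $p=2$, this determines $W^*$ for every $d\ge8$.

### 1.2. Other Network Architectures

Our networks are residual networks with one neuron per block, as introduced in [14]. A $W^1_p$ bound for ResNets is anticipated without proof in [13, Section 1.2]. The proof of Theorem 1.2 gives such a bound with only $d$ channels. This number is minimal, since a ResNet with fewer channels is constant in some direction; see also [24].

Section 2 contains the tools. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, and Section 6 concludes.

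## 2. Preliminaries

### 2.1. Notation

- Constants $C,c>0$ depend only on $m,p,d$ and on exponents fixed earlier in the argument. Logarithms are to base $2$.
- $\|F\|_{1,\infty}$ is the sum of the supremum norm and the Lipschitz constant of $F$, and $\|F\|_{2,\infty}=\|F\|_{1,\infty}+\|\nabla F\|_{1,\infty}$. They are taken over the whole space unless a set is named.
- For $t\ge0$, $[u]_t$ is the truncation of $u$ to $[-t,t]$.
- $\langle u\rangle=\operatorname{dist}(u,\mathbb Z)$ and $\zeta(u)=\langle u-\frac14\rangle-\frac14$. Thus $\zeta(u)=-u$ and $\zeta(\frac12+u)=u$ for $|u|\le\frac14$.
- A *staircase* with $K$ steps equals $0,\dots,K-1$ on $K$ disjoint, equally spaced closed intervals of equal length. It is continuous, affine between the intervals and constant outside them.
- $z_a\mathrel{+}=F$ denotes the map $z\mapsto z+F(z)e_a$.

### 2.2. Some Lemmas

A *block* on $\mathbb R^n$ is a map $z\mapsto z+v\,\sigma(w\cdot z+b)$. Let $\mathcal R_n(L)$ consist of the compositions of at most $L$ blocks and any invertible affine maps.

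**Definition 2.1.** A Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^n$ is *realizable with $L$ blocks* if, for every $u\in W^1_p(\Omega;\mathbb R^n)$, the map $\Phi\circ u$ lies in the $W^1_p$ closure of $\{R\circ u:R\in\mathcal R_n(L)\}$. A map is *realizable on $\Omega$* if it agrees there with a realizable map of $\mathbb R^d$.

**Lemma 2.1.**

1. *A composition of realizable maps is realizable, and the numbers of blocks add.*
2. *If $\Phi$ is Lipschitz, each $\Phi_i$ is realizable with $L$ blocks, and $\Phi_i\circ u\to\Phi\circ u$ in $W^1_p$ for every $u$, then $\Phi$ is realizable with $L$ blocks.*
3. *If $n\ge d$ and $\Phi$ is realizable with $L$ blocks, then each coordinate of $\Phi(x,0)$ lies in the $W^1_p(\Omega)$ closure of $\mathcal{NN}(n+1,L)$.*

*Proof.* The map $u\mapsto\sigma(u)$ is continuous on $W^1_p$ for $p<\infty$. This follows from dominated convergence, since $\nabla\sigma(u)=\mathbf 1_{\{u>0\}}\nabla u$ and $\nabla u=0$ a.e. on $\{u=0\}$. So every $R\in\mathcal R_n(L)$ acts continuously on $W^1_p$.

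To approximate $\Psi\circ\Phi\circ u$, first choose $R'$ with $R'\circ\Phi\circ u$ close to it. Then choose $R$ with $R\circ u$ sufficiently close to $\Phi\circ u$. This proves (1), and (2) is immediate. For (3), $n$ neurons with large biases carry a bounded vector through a layer, and one more neuron computes the block. ∎

**Definition 2.2.** *Formulas* and their costs are defined recursively. Constants, variables and the univariate function $\sigma$ have cost $1$. If $F,G$ are formulas and $g$ is a univariate formula, then $\alpha F+\beta G$ and $g\circ F$ are formulas, with
$$\operatorname{cost}(\alpha F+\beta G)=\operatorname{cost}F+\operatorname{cost}G,\qquad \operatorname{cost}(g\circ F)=\operatorname{cost}g+2\operatorname{cost}F.$$

The following rules follow from the definition.

- A maximum, minimum or truncation multiplies the total cost by at most a constant.
- A continuous univariate function with $n$ affine pieces costs $O(n)$.
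- A chain of univariate formulas, bracketed as $(g_n\circ\dots\circ g_2)\circ g_1$, costs at most $2\sum_i\operatorname{cost}g_i$.
- Substituting formulas of cost at most $c_0$ for the variables of $F$ gives cost at most $3c_0\operatorname{cost}F$.

The next lemma is a ReLU analogue of the register programs of Ben-Or and Cleve [3] and of catalytic computation [5].

**Lemma 2.2.** *Let $n\ge3$, and let $F$ be a formula in at most $n-2$ of the variables $z_1,\dots,z_n$, not including $z_a$. Then the shear $z_a\mathrel{+}=F$ is realizable with $\operatorname{cost}F$ blocks.*

*Proof.* We use induction on the formula, for all choices of variables at once. The initial cases are clear. Linear combinations follow by composing shears and rescaling $z_a$.

For $g\circ F$, choose $b\ne a$ such that $z_b$ does not occur in $F$. Apply in turn
$$z_b\mapsto\delta z_b,\qquad z_b\mathrel{+}=F,\qquad z_a\mathrel{+}=g(z_b),\qquad z_b\mathrel{+}=-F,\qquad z_b\mapsto z_b/\delta .$$
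This uses $\operatorname{cost}g+2\operatorname{cost}F$ blocks, and its net effect is $z_a\mathrel{+}=g(\delta z_b+F)$. Since $g$ acts continuously on $W^1_p$, Lemma 2.1(2) applies as $\delta\to0$. ∎

We also need formula versions of the sawtooth and product networks of [22], and of bit extraction.

**Lemma 2.3.** *Let $K,M\ge2$ and $0<\eta\le\frac12$.*

1. *A continuous $1$-periodic function with $O(1)$ affine pieces per period agrees on $[-K,K]$ with a formula of cost $O(\log K)$. A staircase with $K$ steps is a formula of cost $O(\log K)$.*
2. *There is a formula $\operatorname{prod}(u,v)$ that vanishes when $uv=0$ and satisfies $\|\operatorname{prod}-uv\|_{1,\infty}\le\eta$ on $[-M,M]^2$. Moreover, $\operatorname{prod}(F,G)$ has cost $O(\log(M/\eta)+\operatorname{cost}F+\operatorname{cost}G)$.*
3. *Given $c_0,\dots,c_{N-1}\in[-1,1]$, there is a formula $g:\mathbb R\to[-1,1]$ of cost $O(\sqrt N\log(1/\eta))$ with $|g(i)-c_i|\le\eta$ for all $i$.*

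*Proof.* (1) On $[0,2^n]$, the function $\langle u\rangle$ is obtained by applying the folds
$$u\mapsto u-2\sigma(u-2^i),\qquad i=n-1,\dots,0,-1.\tag{2.1}$$
Refine the nodes of the given function to spacing at most $\frac18$, and expand it in periodic hat functions. The hat with consecutive nodes $\alpha<\beta<\gamma$ is
$$\sigma\Big(\min\Big\{\frac{\zeta(\alpha-u)}{\beta-\alpha},\frac{\zeta(u-\gamma)}{\gamma-\beta}\Big\}\Big).$$
After its argument is truncated and rescaled, a staircase is the identity minus a periodic function.

(2) Let $T(u)=1-|2u-1|$, $S_0=0$ and $S_n=(T+S_{n-1}\circ T)/4$. Then $Q(u)=u-S_n(u)$ has cost $O(n)$. On $[0,1]$ it is the piecewise linear interpolant of $u^2$ with mesh size $2^{-n}$. Take $n=O(\log(M/\eta))$ and
$$\operatorname{prod}(u,v)=M^2\Big[Q\Big(\frac{|u+v|}{2M}\Big)-Q\Big(\frac{|u-v|}{2M}\Big)\Big].$$

(3) By binary expansion, it suffices to recover $N$ bits $\beta_i$ at cost $O(\sqrt N)$. Let $n=\lceil\sqrt N\rceil$, write $i=an+b$ with $0\le a,b<n$, and put $\vartheta_a=\frac12\sum_{j=0}^{n-1}\beta_{an+j}8^{-j}$, where missing bits are zero. The numbers $a,b,\vartheta_a,8^b$ are obtained from $i$ at cost $O(n)$.

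Modulo $1$, the number $8^b\vartheta_a$ lies within $\frac1{14}$ of $\beta_i/2$. Compute it to accuracy $\frac1{14}$ by (2), and apply $\langle\cdot\rangle$. This costs $O(n)$. The result is at most $\frac17$ if $\beta_i=0$ and at least $\frac5{14}$ if $\beta_i=1$. A ramp with values in $[0,1]$ then returns $\beta_i$. ∎

Shears preserve volume. The next lemma provides maps that compress many intervals at once.

**Lemma 2.4.** *Let $d\ge3$, $K\ge2$, $0<\lambda<1$ and $J_i=[i/K,(i+\lambda)/K]$ for $0\le i<K$. Let $I$ be the staircase equal to $i$ on $J_i$, and let $H(u)=\operatorname{dist}(u,\mathbb R\setminus\bigcup_iJ_i)$. Let $a\ne b$, and let $\Delta$ be a formula on $\mathbb R^d$ in which $x_b$ does not occur. Denote by $\hat x$ the point $x$ with $x_a$ replaced by $I(x_a)/K$. Then*
$$x_a\mathrel{+}=[\Delta(\hat x)]_{H(x_a)}$$
*maps $\Omega$ into itself and is realizable on $\Omega$ with $C\operatorname{cost}(\Delta)\log K$ blocks.*

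*Proof.* **Step 1** Treat one movable interval.

Put $w=\lambda/K$. Let $\alpha$ and $D$ be formulas without $x_a,x_b$, with $0\le D\le w/2$. For $|\tau|<1$ consider
$$x_a\mathrel{+}=\tau\min\{\sigma(\min\{x_a-\alpha,\ \alpha+w-x_a\}),\ D\}.\tag{2.2}$$
The new value of $x_a$ is a function of the old one with knots $(\kappa_1,\dots,\kappa_4)=(\alpha,\alpha+D,\alpha+w-D,\alpha+w)$ and slopes $(m_0,\dots,m_4)=(1,1+\tau,1,1-\tau,1)$. It is therefore obtained by applying
$$x_a\mathrel{+}=(m_i/m_{i-1}-1)\,\sigma(x_a-\kappa_i)$$
in the order $i=4,3,2,1$. Each of these maps is a block conjugated by a shear. By Lemmas 2.1 and 2.2, the map (2.2) is realizable with $C(\operatorname{cost}\alpha+\operatorname{cost}D)$ blocks, also for $\tau=\pm1$. It moves $x_a$ only within $[\alpha,\alpha+w]$, and it is the identity where $D=0$.

**Step 2** Select the interval.

Choose $c\notin\{a,b\}$ and apply $x_c\mathrel{+}=3I(x_a)$. Let $\iota$ be the staircase equal to $i$ on $[3i-\frac12,3i+\frac32]$ for $0\le i<K$. Let $\chi:\mathbb R\to[0,1]$ vanish outside these intervals and equal $1$ on each $[3i,3i+1]$. Both can be taken of cost $O(\log K)$.

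Obtain $\Delta'$ from $\Delta$ by substituting $\iota(x_c)/K$ for $x_a$ and $x_c-3\iota(x_c)$ for $x_c$. Apply (2.2) for $\tau=1$ and for $\tau=-1$, with
$$\alpha=\iota(x_c)/K,\qquad D=\min\{\sigma(\tau\Delta'),\ \chi(x_c)w/2\}.$$
Wherever $D\ne0$, the interval $[\alpha,\alpha+w]$ is one of the $J_i$. So $I(x_a)$ never changes, and $x_c\mathrel{+}=-3I(x_a)$ restores $x_c$ exactly.

If $x_a\notin\bigcup_iJ_i$, nothing has moved. If $x\in\Omega$ and $x_a\in J_i$, then during the update we had $\iota=i$, $\chi=1$ and $\Delta'=\Delta(\hat x)$, as required. ∎

### 2.3. Quasi-interpolation on Sparse Grids

Let $B_r$ be the cardinal B-spline of order $r$, supported on $[0,r]$. A *spline of size $N$* is a function $S(z)=\sum_ic_i\prod_jB_{r_j}(z_j-i_j)$ of at most $d$ variables, where $i$ ranges over a box of at most $N$ integer points and $3\le r_j\le m+2$.

**Lemma 2.5.** *If $|c_i|\le1$ and $0<\eta\le\frac12$, there is a formula $F$ of cost $C\sqrt N\log(1/\eta)$ with $\|S-F\|_{1,\infty}\le\eta$.*

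*Proof.* Split the sum according to the residues of $i_j$ modulo $2r_j$. In each part, the supports are products of equally spaced disjoint intervals. Let $t_j$ be the distance from $z_j$ to the complement of the intervals in direction $j$. By the symmetry of B-splines, the part equals $c_i\prod_jB_{r_j}(t_j)$ on the $i$-th support.

An affine combination of staircases numbers the supports. Lemma 2.3(3) then gives a bounded formula that is constant, and close to $c_i$, on the $i$-th support. Each $B_r(t)$ is a linear combination of the powers $\sigma(t-l)^{r-1}$, $0\le l\le r$. Replace each of the boundedly many multiplications by $\operatorname{prod}$.

The resulting formula has error at most $C\eta$ in $\|\cdot\|_{1,\infty}$ on each support. Off the supports some $t_j$ is zero, so the formula vanishes exactly. Rescaling $\eta$ finishes the proof. ∎

Coefficients and dilation factors of polynomial size are covered by decreasing $\eta$. We use a version of the energy-based sparse grids of [6].

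**Lemma 2.6.** *Let $\|f\|_{m,p}\le1$, $r=m+1$ and $N\ge2$. There are a set $\mathcal L\subset\mathbb N^d$ containing $0$ and functions*
$$s_\ell(x)=\sum_{-r<i_j<2^{\ell_j}}c_{\ell,i}\prod_{j=1}^dB_r(2^{\ell_j}x_j-i_j),\qquad|c_{\ell,i}|\le C,$$
*such that $s=\sum_{\ell\in\mathcal L}s_\ell$ satisfies*
$$\|f-s\|_{W^1_p(\Omega)}\le CN^{-(m-1)},\qquad\sum_{\ell\in\mathcal L}2^{|\ell|_1/2}\le C\sqrt N.$$

*Proof.* There are uniformly bounded linear operators $Q_l$ from $L_p[0,1]$ to the splines of order $r$ with knots in $2^{-l}\mathbb Z$ such that $\|g-Q_lg\|_p\le C2^{-lm}\|g^{(m)}\|_p$; see [7, Chapters 5 and 7]. Put $Q_{-1}=0$ and $s_\ell=\bigotimes_j(Q_{\ell_j}-Q_{\ell_j-1})f$.

Applying the estimate in each variable gives $\|s_\ell\|_{L_p(\Omega)}\le C2^{-m|\ell|_1}$ and $f=\sum_\ell s_\ell$. Stability of the B-spline basis gives $|c_{\ell,i}|\le C2^{|\ell|_1/p}\|s_\ell\|_{L_p(\Omega)}\le C$. With $e=|\ell|_1-|\ell|_\infty$, the inverse inequality gives
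$$\|s_\ell\|_{W^1_p(\Omega)}\le C2^{-(m-1)|\ell|_1-e}.$$

Let $\mathcal L=\{\ell:|\ell|_1+e/m\le\log N\}$. At most $d(e+1)^d$ indices share given values of $|\ell|_1$ and $e$. Summing first over $|\ell|_1$, we bound the two quantities in the lemma by
$$CN^{-(m-1)}\sum_{e\ge0}(e+1)^d2^{-e/m}\quad\text{and}\quad C\sqrt N\sum_{e\ge0}(e+1)^d2^{-e/(2m)}.$$
Both series converge. ∎

In Sections 3 and 4 we fix such $f$ and $s$. We may take $N$ large in terms of $m,p,d$, because $\phi=0$ proves the theorems for bounded $L$.

## 3. Approximation by ReLU DNN of Width $d+2$

Lemma 2.2 does not apply to $s$, which depends on too many variables. The following superposition, in the spirit of Kolmogorov's, separates the variables into two groups.

**Proposition 3.1.** *Write $x=(t,y)\in\mathbb R^{d-q}\times\mathbb R^q$ with $1\le q<d$, and fix $A\ge1$. There is a sum*
$$\bar s(x)=\sum_{\nu=1}^JG_\nu\big(t+U_\nu(y)e_1\big)$$
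*such that $\|\bar s-s\|_{1,\infty}\le N^{-A}$ on $\Omega$ and $J,\|G_\nu\|_{2,\infty},\|U_\nu\|_{2,\infty}\le N^C$.*

*For each $0<\delta\le1/N$, there are formulas $g_\nu,u_\nu$ of total cost $C\sqrt N\log(1/\delta)$ that lie within $\delta$ of $G_\nu,U_\nu$ in $\|\cdot\|_{1,\infty}$. The functions $F_\nu(x)=g_\nu(t+u_\nu(y)e_1)$ satisfy*
$$\|F_\nu-G_\nu(t+U_\nu(y)e_1)\|_{1,\infty}\le N^C\delta.\tag{3.1}$$

*Proof.* Fix $\ell\in\mathcal L$ and rescale the variables so that the knots of $s_\ell$ are integers. Then $0\le t_1\le2^{\ell_1}$ on $\Omega$. Write $B(y)=\prod_jB_r(y_j)$, and split $s_\ell$ according to the residues of the $y$-indices modulo $2r$. Each part has the form
$$\sum_{\alpha=1}^PS_\alpha(t)B(y-j_\alpha),\qquad|j_\alpha-j_{\alpha'}|_\infty\ge2r\ \text{ for }\alpha\ne\alpha'.$$
With $T=2^{\ell_1}+r$, set
$$S(t)=\sum_\alpha S_\alpha(t-\alpha Te_1),\qquad w(y)=\sum_\alpha B(y-j_\alpha),\qquad v(y)=\sum_\alpha\alpha T\sum_{|j-j_\alpha|_\infty<r}B(y-j).$$
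Since B-splines form a partition of unity, $v=\alpha T$ on the support of $B(\cdot-j_\alpha)$. Hence the part equals $S(t+v(y)e_1)\,w(y)$ on $\Omega$.

An antiderivative of $B_r(u-i)$ is $\sum_{j\ge i}B_{r+1}(u-j)$. Truncating these sums gives a spline $G$ with $\partial_1G=S$ for $t_1\le(P+2)T$. The splines $G,v,w$ have size $O(2^{|\ell|_1})$ and coefficients bounded by $N^C$. For $0<\eta\le1$ we have, on $\Omega$,
$$\frac{G(t+(v+\eta w)e_1)-G(t+ve_1)}{\eta}=w\int_0^1S(t+(v+\tau\eta w)e_1)\,d\tau .$$
As $\|S\|_{2,\infty}\le N^C$, the right side is within $N^C\eta$ of $S(t+ve_1)w$ in $\|\cdot\|_{1,\infty}$.

Take $\eta$ to be a sufficiently small power of $1/N$, sum over all parts and levels, and undo the scaling. This gives $\bar s$. Lemmas 2.5 and 2.6 give the formulas and their cost. The chain rule and the bound on $\|G_\nu\|_{2,\infty}$ give (3.1). ∎

### 3.1. Proof of Theorem 1.1

Apply Proposition 3.1 with $q=1$ and $A=m$. On $\mathbb R^{d+1}$, with coordinates $(t,y,z)$, perform for each $\nu$ the shears
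$$t_1\mathrel{+}=u_\nu(y),\qquad z\mathrel{+}=g_\nu(t),\qquad t_1\mathrel{+}=-u_\nu(y).$$
Each formula has at most $d-1$ variables, so Lemma 2.2 applies. The composition sends $(x,0)$ to $(x,\sum_\nu F_\nu(x))$.

If $\delta$ is a sufficiently small power of $1/N$, then $\|f-\sum_\nu F_\nu\|_{W^1_p(\Omega)}\le CN^{-(m-1)}$ by (3.1). The number of blocks is at most $C\sqrt N\log N$. We conclude by Lemma 2.1(3), taking $N\asymp(L/\log L)^2$. ∎

## 4. Approximation by ReLU DNN of Width $d+1$

Let $k=\lfloor p\rfloor+1$ and $q=2k-1$, so that $k>p$ and $3\le q\le d-3$. Write $x=(t,y)$ with $y\in\mathbb R^q$, and put
$$\mu(y)=\operatorname{median}(\langle y_1\rangle,\dots,\langle y_q\rangle).$$
If $\mu(y)\le u$, then at least $k$ coordinates lie within $u$ of $\mathbb Z$. Therefore
$$|\{y\in[0,1]^q:\mu(y)\le u\}|\le Cu^k,\qquad\int_{[0,1]^q}\mu^{-p}\le C.\tag{4.1}$$

We need a map onto a skeleton of a grid whose gradient is $p$-integrable. Such maps are classical in geometric measure theory and in the theory of Sobolev maps [8, 4]. Here the map must also be computed in place.

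**Lemma 4.1.** *Let $\theta,h\le\frac18$ be powers of two. There is a Lipschitz map $\pi:\mathbb R^q\to\mathbb R^q$ that sends each unit grid cube into itself and has the following properties.*

1. *$|\nabla\pi|\le C/\max(\mu,\theta)$ almost everywhere.*
2. *If $\mu(y)\ge\theta$, then at least $k$ coordinates of $\pi(y)$ lie in $\frac12+\mathbb Z$.*
3. *On $[0,1]^q$, the coordinates of $h\pi(y/h)$ are formulas of cost $C\log^2(1/(h\theta))$.*
4. *The map $(t,y)\mapsto(t,h\pi(y/h))$ is realizable on $\Omega$ with $C\log^3(1/(h\theta))$ blocks.*

*Proof.* For $\rho\in\{\theta,2\theta,\dots,\frac14\}$ and $u,\mu\in[0,\frac12]$, put
$$\mathcal E_\rho(u)=u+\min\{\sigma(\min\{u,2\rho-u\}),\ \sigma(3\rho-\mu)\},\qquad\Pi(u,\mu)=\mathcal E_{1/4}\circ\dots\circ\mathcal E_\theta(u).$$
The map $\Pi(\cdot,\mu)$ preserves $[0,\frac12]$ and fixes its endpoints. Define $\pi_j(y)$ by moving $y_j$ away from its nearest integer until the distance becomes $\Pi(\langle y_j\rangle,\mu(y))$.

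If $\mu\ge3\rho$, then $\mathcal E_\rho$ is the identity. If $\mu\le2\rho$, then $\mathcal E_\rho(u)=\max\{u,\min\{2u,2\rho\}\}$, and by downward induction $\mathcal E_{1/4}\circ\dots\circ\mathcal E_\rho(u)=\min\{u/(2\rho),\frac12\}$. So for the smallest scale $\rho$ with $\mu\le4\rho$,
$$\Pi(u,\mu)=P_\rho(u,\mu):=\frac{\min\{2u,\ u+\sigma(3\rho-\mu),\ 2\rho\}}{4\rho}.$$
This proves (1). It also shows that $\Pi(u,\mu)=\frac12$ whenever $u\ge\mu\ge\theta$, which proves (2).

For (3), telescoping gives
$$\Gamma(u,\mu):=\Pi(u,\mu)-u=\sum_\rho\big(P_\rho(u,\mu)-P_\rho(u,4\rho)\big).$$
Since $0\le\Gamma\le\theta^{-1}\min\{u,\frac12-u\}$, we have $y_j-\pi_j(y)=[\zeta(y_j)/\theta]_{\Gamma(\langle y_j\rangle,\mu(y))}$. Now apply Lemma 2.3(1).

For (4), we apply the maps $\mathcal E_\rho$ in order of increasing $\rho$, one coordinate at a time. They involve the median of the *original* point, which must be recovered from the current one. Until the end of stage $\rho$, each number $\max\{\langle y_i\rangle,2\rho\}$ keeps its original value. The map $\mathcal E_\rho$ depends on $\mu$ only through $\max\{\mu,2\rho\}$, and it moves $y_j$ only if $\langle y_j\rangle<2\rho$. When updating $y_j$, we may therefore replace $\mu$ by $\mu_j$, the $k$-th largest of the current values $\langle y_i\rangle$, $i\ne j$.

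After scaling by $h$, this update is Lemma 2.4 with $K=1/h$, $\lambda=2\rho$, $b=2$ and $\Delta=h\sigma(3\rho-\mu_j(y/h))$, followed by its conjugate under $y_j\mapsto1-y_j$. There are $O(\log(1/\theta))$ updates, each with $O(\log^2(1/h))$ blocks. ∎

Put $\omega(x)=1/\max\{\mu(y/h),\theta\}$. By (4.1), every cube $Q$ of the grid $h\mathbb Z^d$ satisfies
$$\int_Q\omega^p\le C|Q|,\qquad\text{uniformly in }\theta.\tag{4.2}$$
Moving $y$ changes the gradient of $s$ substantially. The next proposition cancels this change by also moving $x_1$.

**Proposition 4.1.** *Let $\varepsilon=N^{-m}$. After a change of the coefficients of $s_0$ by $O(\varepsilon)$, there are $M\ge\max\{1,\|s\|_{2,\infty}\}$ and a power of two $h\le\frac18$, with $M,1/h\le N^C$, such that the following holds.*

*For every $A$ and every power of two $\theta\in[N^{-A},\frac18]$, there is a map $R:\Omega\to\Omega$ with $y$-component $h\pi(y/h)$. It is realizable on $\Omega$ with $C_A\sqrt N\log^3N$ blocks, and*
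$$|\nabla R|\le CM\omega,\qquad\|s\circ R-s\|_{W^1_p(\Omega)}\le C\varepsilon,$$
*where $C$ does not depend on $\theta$ or $A$.*

### 4.1. Proof of Theorem 1.2

Take $s,M,h$ from Proposition 4.1. Take $\bar s$ from Proposition 3.1, with $\|\bar s-s\|_{1,\infty}\le\varepsilon/M$ on $\Omega$. We choose $\delta$ next and $\theta$ last.

**Step 1** Write the function value into the coordinates $y$.

Let $\mathbf 1=(1,\dots,1)\in\mathbb R^q$, and let $T_\nu$ be the composition of
$$t_1\mathrel{+}=u_\nu(y),\qquad y\mathrel{+}=\delta g_\nu(t)\mathbf 1,\qquad t_1\mathrel{+}=-u_\nu(y).$$
Lemma 2.2 applies because both $q$ and $d-q$ are at most $d-2$. Explicitly,
$$T_\nu(t,y)=\Big(t+\big(u_\nu(y)-u_\nu(y+\delta F_\nu\mathbf 1)\big)e_1,\ \ y+\delta F_\nu\mathbf 1\Big),\qquad F_\nu=F_\nu(t,y).$$
Since $\|u_\nu-U_\nu\|_{1,\infty}\le\delta$ and $\|U_\nu\|_{2,\infty}\le N^C$, we have $\|T_\nu-\mathrm{id}\|_{1,\infty}\le N^C\delta$. If $\delta$ is a small enough power of $1/N$, every composition $T_\nu\circ\dots\circ T_1$ obeys a bound of the same form.

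The $y$-component of $T=T_J\circ\dots\circ T_1$ is exactly $y+\delta\tilde s(x)\mathbf 1$, where
$$\tilde s=\sum_\nu F_\nu\circ T_{\nu-1}\circ\dots\circ T_1 .$$
By (3.1) and the second derivative bounds, $\|\tilde s-\bar s\|_{1,\infty}\le N^C\delta$. Fix $\delta=N^{-O(1)}$ so that, on $\Omega$,
$$\|\tilde s-s\|_{1,\infty}\le2\varepsilon/M,\qquad\delta|\tilde s|\le h/4.$$
Proposition 4.1 and (4.2) now give, for every choice of $\theta$,
$$\|\tilde s\circ R-s\|_{W^1_p(\Omega)}\le C\varepsilon.\tag{4.3}$$

**Step 2** Read the value by a majority vote.

As in [16, 17], a median will discard the incorrect values. After $T\circ R$, replace each coordinate $y_j$ by $\zeta(y_j/h)$. By (2.1), this takes $O(\log N)$ blocks. Then sort these $q$ coordinates. Each comparison is a single block, namely $(u,v)\mapsto(u,v)+(-1,1)\sigma(u-v)$. After scaling, the middle coordinate is
$$\phi(x)=\frac h\delta\,\operatorname*{median}_{1\le j\le q}\ \zeta\Big(\pi_j(y/h)+\frac\delta h\,\tilde s(R(x))\Big).$$

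If $\mu(y/h)\ge\theta$, Lemma 4.1(2) shows that at least $k$ of the $2k-1$ entries equal $\delta\tilde s(R(x))/h$. Thus $\phi=\tilde s\circ R$ on this set. Its complement has measure at most $C\theta^k$. Both functions are bounded by $CM^2/(\delta\theta)$ in $\|\cdot\|_{1,\infty}$ on $\Omega$, so
$$\|\phi-\tilde s\circ R\|_{W^1_p(\Omega)}\le CM^2\delta^{-1}\theta^{k/p-1}.$$
Since $k>p$, some $\theta=N^{-O(1)}$ makes this at most $\varepsilon$.

By (4.3) and Lemma 2.6, $\|f-\phi\|_{W^1_p(\Omega)}\le CN^{-(m-1)}$. We have used $C\sqrt N\log^3N$ blocks on $\mathbb R^d$. Lemma 2.1(3), with $N\asymp L^2/\log^6L$, completes the proof. ∎

### 4.2. Proof of Proposition 4.1

**Step 1** Approximate the slope $\nabla_ys/\partial_1s$ of the level sets.

For $\tau\in[0,\varepsilon]$, add to $s_0$ the level-zero spline that equals $\tau x_1$ on $\Omega$. Choose $\Lambda\le N^C$ with $\Lambda\ge\|s\|_{2,\infty}+1$ for all such $\tau$. For $|b|\le\Lambda$ put $u=1-b^2/\Lambda^2$ and
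$$V(b)=\frac b{\Lambda^2}\prod_{i=0}^{n-1}\big(1+u^{2^i}\big),\qquad\text{so that}\qquad0\le1-bV(b)=u^{2^n}\le\exp(-2^nb^2/\Lambda^2).$$
Let $\beta^*=V(\partial_1s)\nabla_ys$. Changing $\tau$ translates $\partial_1s$ on $\Omega$. So Fubini's theorem gives
$$\frac1\varepsilon\int_0^\varepsilon\|\nabla_ys-\beta^*\partial_1s\|_{L_p(\Omega)}^p\,d\tau\le\frac{2\Lambda^{p+1}}{\varepsilon\,2^{n/2}} .$$
Fix $n=O(\log N)$ and $\tau$ so that the norm is at most $\varepsilon$.

We now replace $\beta^*$ by a vector of formulas. For any $\eta=N^{-O(1)}$, Lemmas 2.5 and 2.6 give a formula $F$ of cost $C\sqrt N\log N$ with $\|F-s\|_{1,\infty}\le\eta$. Its difference quotients with step $\eta$ are bounded by $\Lambda$ and approximate the partial derivatives of $s$ to within $\Lambda\eta$.

To approximate $V$, form the powers $u^{2^i}$ by iterating the squaring formula $Q$ of Lemma 2.3. Then multiply the factors along a balanced binary tree. The cost is $(\log N)^{O(1)}$. Intermediate values, Lipschitz constants and the amplification of errors are all bounded by $N^C$, so any fixed polynomial accuracy is available.

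One more multiplication gives a vector $\beta$ of formulas of cost $C\sqrt N\log N$, with $|\beta-\beta^*|\le\varepsilon/\Lambda$ and $\|\beta\|_{1,\infty}\le N^C$ on $\mathbb R^d$. Thus
$$\psi:=\nabla_ys-\beta\,\partial_1s\qquad\text{satisfies}\qquad\|\psi\|_{L_p(\Omega)}\le2\varepsilon.$$
Set $M=\max\{\Lambda,\|\beta\|_{1,\infty},1/\varepsilon\}$. Let $K$ be the least power of two with $K\ge M^{3p}$, and put $h=K^{-4}$.

**Step 2** Construct $R$.

Let $\xi(y)=y-h\pi(y/h)$, so that $|\xi|\le Ch$ and $|\nabla\xi|\le C\omega$. Lemmas 2.3(2) and 4.1(3) give a formula $\Delta_0$ of cost $C_A\sqrt N\log N$ with
$$\|\Delta_0-\beta\cdot\xi\|_{1,\infty}\le h\qquad\text{on }\mathbb R^{d-q}\times[0,1]^q.$$

Let $J_i,I,H$ be as in Lemma 2.4 with $\lambda=1-1/K$. That lemma needs a variable that does not occur in the formula, so we store the index of $x_2$ in $x_3$. The map
$$P:\quad x_3\mapsto\frac{x_3+2I(x_2)}{2K}$$
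sends $\Omega$ into itself. Both $P$ and $P^{-1}$ are realizable with $O(\log K)$ blocks. Let $\hat I$ be the staircase equal to $i$ on $[i/K,(i+\frac12)/K]$, and define
$$\Delta(x)=\Delta_0\big(x_1,\ \hat I(x_3)/K,\ 2Kx_3-2\hat I(x_3),\ x_4,\dots,x_d\big).$$

Apply $P$, then Lemma 2.4 with $a=1$ and $b=2$, and then $P^{-1}$. The net effect on $\Omega$ is
$$x_1\mathrel{+}=D(x),\qquad D(x)=[\Delta_0(X(x))]_{H(x_1)}.$$
Here $X$ changes only the first three coordinates, none of which belongs to $y$, and has Lipschitz constant at most $CK^2$. If $x_1,x_2\in\bigcup_iJ_i$, then
$$X(x)=(I(x_1)/K,\ I(x_2)/K,\ x_3,\dots,x_d),$$
so that $|X(x)-x|\le2/K$. Finally apply Lemma 4.1(4). We obtain
$$R(x)=x+D(x)e_1-(0,\xi(y)).$$
The substitution defining $\Delta$ and Lemma 2.4 each contribute a factor $\log N$. So $R$ uses $C_A\sqrt N\log^3N$ blocks.

**Step 3** Estimate the error.

Write $\beta\nabla\xi=\sum_j\beta_j\nabla\xi_j$. By the choice of $h$,
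$$|\Delta_0\circ X|\le CMh\le K^{-2},\qquad|\nabla(\Delta_0\circ X)-\beta(X)\nabla\xi|\le CMK^2h\le C/K.$$
Since $H$ is $1$-Lipschitz, it follows that $|\nabla D|+|\nabla R|\le CM\omega$.

Let $\Omega_0=\{x\in\Omega:H(x_1)\ge K^{-2},\ x_2\in\bigcup_iJ_i\}$. Up to a null set, $\Omega\setminus\Omega_0$ is a union of cubes of the grid $h\mathbb Z^d$, of total measure at most $4/K$. On $\Omega_0$ the truncation is inactive, so $|\nabla D-\beta(x)\nabla\xi|\le CM\omega/K$ there.

The chain rule gives
$$\nabla(s\circ R)-\nabla s=\big(\nabla s(R)-\nabla s\big)\nabla R+\partial_1s\,(\nabla D-\beta\nabla\xi)-\psi\nabla\xi .$$
By (4.2), the first term has $L_p$ norm at most $CM^3h$, and the second at most $CM^2K^{-1/p}$. The function $\psi$ has Lipschitz constant at most $CM^2$. Applying (4.2) cube by cube therefore gives
$$\|\psi\,\omega\|_{L_p(\Omega)}\le C\big(\|\psi\|_{L_p(\Omega)}+M^2h\big).$$
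All three bounds are $O(\varepsilon)$, and so is $|s\circ R-s|\le CM^2h$. ∎

## 5. Lower Bound for ReLU DNN of Width $d$

The first lemma refines an observation of Hanin and Sellke [9] about the region where all neurons are active.

**Lemma 5.1.** *Let $d\ge2$ and $\phi\in\mathcal{NN}(d,L)$. Then $\mathbb R^d$ is a disjoint union of at most $dL+1$ convex sets, on each of which $\partial_v\phi=0$ a.e. for some unit vector $v$.*

*Proof.* Pad every layer to $d$ neurons. Let $C_l$ be the set where all pre-activations in the first $l$ layers are nonnegative, with $C_0=\mathbb R^d$. By induction, $C_{l-1}$ is convex, and the pre-activations $A_1,\dots,A_d$ of layer $l$ are affine on it. The difference $C_{l-1}\setminus C_l$ splits into the convex sets
$$\{x\in C_{l-1}:A_1(x),\dots,A_{i-1}(x)\ge0,\ A_i(x)<0\},\qquad1\le i\le d.$$
On the $i$-th set, $\phi$ depends only on the $d-1$ affine functions $A_j$, $j\ne i$. These are constant in a common direction. On the remaining set $C_L$, the function $\phi$ is affine. ∎

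**Lemma 5.2.** *There is a cubic form $P$ such that every convex set $\mathcal C\subset\Omega$ and every unit vector $v$ satisfy*
$$\int_{\mathcal C}|\partial_vP|\ge c\,|\mathcal C|^{1+4/d}.$$

*Proof.* Let $S=d+\lfloor d/2\rfloor$, $\kappa=\lceil d/2\rceil$ and $a_i=(1,i,\dots,i^{d-1})$. Any $d$ of the vectors $a_i$ are linearly independent. Put
$$P(x)=\sum_{i=1}^S(a_i\cdot x)^3,\qquad\partial_vP(x)=3\sum_{i=1}^S(a_i\cdot v)(a_i\cdot x)^2=:x^\top M_vx .$$

The number $n$ of nonzero coefficients $a_i\cdot v$ is at least $S-d+1\ge\kappa$. If $n\le d$, then $M_v$ has rank $n$. If $n>d$, the form is the restriction of a nondegenerate form on $\mathbb R^n$ to a $d$-dimensional subspace. Its rank is then at least $2d-n\ge\kappa$. By compactness of the sphere, the exterior power satisfies $\|\wedge^\kappa M_v\|\ge c$ for all unit vectors $v$.

Assume $|\mathcal C|>0$. By John's theorem, the closure of $\mathcal C$ contains an ellipsoid $x_0+T\mathbb B$ with $|\det T|\ge c|\mathcal C|$, where $\mathbb B$ is the unit ball. All singular values of $T$ are at most $1$. So the product of any $\kappa$ of them is at least $|\det T|$, and
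$$\|T^\top M_vT\|^\kappa\ge\|\wedge^\kappa(T^\top M_vT)\|\ge|\det T|^2\,\|\wedge^\kappa M_v\|\ge c|\mathcal C|^2.$$
On polynomials of degree at most two, the $L_1(\mathbb B)$ norm controls the quadratic part. Hence
$$\int_{\mathcal C}|\partial_vP|\ge c|\det T|\,\|T^\top M_vT\|\ge c|\mathcal C|^{1+2/\kappa}\ge c|\mathcal C|^{1+4/d}.\qquad∎$$

### 5.1. Proof of Theorem 1.3

Choose $f\in C_c^\infty((0,1)^d)$ equal to $P$ on $[\frac14,\frac34]^d$. Intersect this cube with the sets of Lemma 5.1. We obtain convex sets $\mathcal C_i$, with directions $v_i$, whose volumes sum to $2^{-d}$. Lemma 5.2 and Jensen's inequality give
$$\|f-\phi\|_{W^1_1(\Omega)}\ge\sum_i\int_{\mathcal C_i}|\partial_{v_i}P|\ge c\sum_i|\mathcal C_i|^{1+4/d}\ge c(dL+1)^{-4/d}.\qquad∎$$

**Remark 5.1.** For completeness we recall the standard lower bound at arbitrary width (cf. [17, 18, 19]). Let $\chi\in C_c^\infty((0,\frac12)\times(0,1)^{d-1})$ equal $1$ on a box. For small $c$ and any signs $\epsilon_i$, the function
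$$f_\epsilon(x)=cK^{-m}\sum_{i=0}^{K-1}\epsilon_i\,\chi(Kx_1-i,x_2,\dots,x_d)$$
lies in the unit ball of $X^m_p$. Put $Dg(x)=g(x)-g(x+e_1/(2K))$. The $L_1$ norm of $Dg$ is at most $\|\partial_1g\|_{L_1}/(2K)$.

Suppose $\|f_\epsilon-\phi\|_{W^1_1}\le c'K^{1-m}$ with $c'$ small. Averaging over the rescaled box gives a point $z$ such that $D\phi(z+ie_1/K)$ has sign $\epsilon_i$ for all but $K/4$ indices. The function $D\phi(z+\cdot)$ belongs to $\mathcal{NN}(2W,L)$.

If this is possible for every $\epsilon$, that class has at least $2^{cK}$ sign patterns on $K$ points. By Sauer's lemma, its VC-dimension is at least $cK$. This dimension is at most $CW^3L^2$ by [1]. Taking $K$ to be a large multiple of $W^3L^2$ yields $E(W,L)\ge c(W^3L^2)^{-(m-1)}$.

## 6. Conclusion and Future Work

For each fixed $p<\infty$ and all $d\ge2\lfloor p\rfloor+4$, the $W^1_p$ super-approximation rate for Korobov functions is attained at width $d+1$ and at no smaller width. At width $d$ the order is at most $4/d$, even for a $C^\infty$ target.

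For $3\le d<2\lfloor p\rfloor+4$, we have not decided between $d+1$ and $d+2$. The majority vote needs an exceptional set of codimension greater than $p$, so large $p$ calls for a different idea. Our limiting arguments also give no bound on the weights, and it remains open whether these widths suffice with weights of polynomial size.
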